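\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\bar\epsilon}

\title{Minimax-Optimal Distributed Least-Squares Solvers\\ with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately $n$ networked agents can minimize a sum of $m$-dimensional quadratic costs when all messages are overheard and every local coefficient must be $(\epsilon,\delta)$-differentially private under $\mu$-adjacency. The gradient-tracking solver of Liu, Wang, Guo, Wu and Su admits only certain privacy budgets, and its error bound grows as $nm^2\|x^\ast\|^2$, where $x^\ast$ is the minimizer. We give a solver for all budgets, including $\delta=0$, with mean-square error
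\[
\mathcal O\Big(\frac{nm\mu^2(1+\|x^\ast\|_\infty^2)}{(\epsilon+\delta)^2\lambda^2}\Big),
\]
where $\lambda$ is the strong convexity constant of the global cost. The bound holds at every noise level and contains no logarithm or condition number. The solver needs no prior bound on $x^\ast$. When neighbors share secret randomness, a second solver removes the factor $n$. For $\epsilon\le1$ and $\delta\le1/2$, lower bounds for arbitrary interactive solvers show that both rates are minimax optimal up to absolute constants.
\end{abstract}

\section{Introduction}
In distributed least-squares optimization, each agent of a network owns a quadratic cost, and the agents minimize the sum of these costs by talking to their neighbors. Methods such as gradient tracking \cite{QuLi} do this quickly, but their messages can reveal the local costs to an eavesdropper. Differential privacy \cite{DMNS} limits this leakage at a price in accuracy.

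Private distributed solvers have been obtained by perturbing messages \cite{Huang} or cost functions \cite{Nozari}. Recent solvers require adjacent costs to have a uniformly bounded gradient difference \cite{Xie} or an affine difference \cite{Mai}. For quadratic costs, either condition forces adjacent Hessians to be equal, so the Hessians receive no protection. They are protected in \cite{Dobbe} under an assumed bound on the iterates. Private regression methods such as \cite{Brown,Lev} rely on a trusted curator. The same is true of purification \cite{Lin} when it is applied to the final output of an optimizer. Accelerated methods with independent Laplacian noises and uneven budget allocation are studied in \cite{Kuru}. Slowly moving query points are combined with tree-structured noise in \cite{ZTC}, on a bounded domain, with an error that depends on the smoothness constant and on a logarithm of the horizon.

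The closest work is that of Liu, Wang, Guo, Wu and Su \cite{Liu}, whose model we adopt. Their differentially private gradient-tracking (DP-GT) solver perturbs each coefficient once. Hessian entries receive Laplacian noise truncated at $\bar\gamma=d\lambda/(\sqrt n\,m)$, where $d\in(0,1)$, and linear coefficients receive Gaussian noise. If $\sigma_\gamma^2$ and $\sigma_\eta^2$ are the respective variances, \cite[Theorem 1]{Liu} states the mean-square error bound
\begin{equation}\label{eq:old}
\frac{2nm^2\sigma_\gamma^2\|x^\ast\|^2+2nm\sigma_\eta^2}{(1-d)^2\lambda^2},
\end{equation}
provided that $\mu<\bar\gamma$ and that $\delta$ lies between a positive threshold and $1/2$. For a second solver, which uses encryption, they conjecture that the mean-square error is independent of $n$.

This paper improves these results in three ways. First, we remove all restrictions on the budgets and, up to an absolute constant, replace $m^2\|x^\ast\|^2$ by $m\|x^\ast\|_\infty^2$. This lowers the order of that term by a factor between $m$ and $m^2$. Second, we obtain a mean-square error independent of $n$ when neighbors share secret randomness. Third, we prove matching lower bounds in both settings.

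The solver uses several known tools: the accelerated three-sequence iteration \cite{Tseng,Lan}, Laplacian noise on Haar coefficients \cite{Xiao}, the low sensitivity of slowly moving queries \cite{ZTC}, and the validity of correlated noise under adaptive queries \cite{Denisov}. We add two ingredients. One is a proximal step anchored at all dyadic delays, which absorbs the Haar noise without logarithmic loss. The other is a regularization path in the $\infty$-norm, which finds the right noise scale within a fixed total budget. The lower bounds use the conditional-independence argument known from private summation \cite{BNO,CSS}.

Section \ref{sec:prob} states the problem. Sections \ref{sec:solver} and \ref{sec:key} present the two solvers, and Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:case} compares our results with \cite{Liu} on examples, and Section \ref{sec:con} concludes. The theorems are proved in the Appendix.

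{\bf Notation}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. A standard Laplacian variable has density $e^{-|\gamma|}/2$, variance $2$ and fourth moment $24$. A standard Laplacian vector has independent entries of this kind. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. Throughout, $\be:=\epsilon+\delta>0$.

\section{Problem Statement}\label{sec:prob}
Agents $1,\dots,n$, with $n\ge2$, communicate over a connected undirected graph of diameter $D$. Agent $i$ holds
\[
f_i(x)=\tfrac12x^\top A_ix+B_i^\top x,\qquad x\in\R^m,
\]
where $A_i$ is symmetric and may be indefinite. Put $f=\sum_if_i$, $A=\sum_iA_i$ and $B=\sum_iB_i$.

\begin{assumption}\label{ass}
$\lambda\mathbf I_m\preceq A\preceq\Lambda\mathbf I_m$ for known constants $0<\lambda\le\Lambda$.
\end{assumption}

The goal is to compute the minimizer $x^\ast=-A^{-1}B$ of $f$. The constant $\lambda$ is also used in \cite{Liu}. The constant $\Lambda$ takes the place of the sufficiently small stepsize required there. Overestimating it increases the running time but changes none of our error bounds.

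Let $\theta_i$ list the upper-triangular entries of $A_i$ and the entries of $B_i$, and let $\theta=(\theta_1,\dots,\theta_n)$. Two data sets are \emph{$\mu$-adjacent} if they differ in one entry, by at most $\mu$. Let $\mathcal M(\theta)$ be the transcript of all messages.

\begin{definition}\label{def}
A solver is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency if
\[
\mathbb P(\mathcal M(\theta)\in\mathbb M)\le e^\epsilon\,\mathbb P(\mathcal M(\theta')\in\mathbb M)+\delta
\]
for every measurable set $\mathbb M$ and all $\mu$-adjacent $\theta,\theta'$.
\end{definition}

As in \cite{Liu}, this is required whether or not the data satisfy Assumption \ref{ass}.

Our solvers communicate only through \emph{network sums}. Partial sums of $m$-vectors travel up a fixed breadth-first spanning tree, and the total travels back down. Each network sum takes at most $2D$ rounds of messages between neighbors.

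\section{Wavelet-Noise-Based Solver with Differential Privacy}\label{sec:solver}
Changing one entry of $A_i$ by $\mu$ moves $A_iy$ by at most $2\mu\|y\|_\infty$ in the $1$-norm. We therefore release noisy products $A_iy$ instead of a noisy matrix. There are two difficulties: the number of products grows with $\Lambda/\lambda$, and the appropriate size of $\|y\|_\infty$ is unknown.

Let $J=\lceil\log_2(5\sqrt{\Lambda/\lambda})\rceil$ and $T=2^J$, and set
\[
\ell_j=2^{-j}T,\qquad w_j=2^{3j/4}\lambda/16,\qquad j=0,\dots,J.
\]
The Haar basis $\mathcal H$ consists of $T$ orthogonal functions on $\{1,\dots,T\}$. Level $0$ contains the constant function $1$. For $1\le j\le J$, split $\{1,\dots,T\}$ into $2^{j-1}$ consecutive blocks of length $2\ell_j$. Each block gives one function of level $j$, equal to $-1$ on its first half, $+1$ on its second half and $0$ elsewhere. Write $j(h)$ for the level of $h$. A \emph{wavelet noise} is a sequence
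\begin{equation}\label{eq:noise}
\xi(t)=\sum_{h\in\mathcal H}2^{j(h)/4}h(t)\,\gamma_h,\qquad t=1,\dots,T,
\end{equation}
where the $\gamma_h\in\R^m$ are independent standard Laplacian vectors.

The solver works in stages, numbered downwards, with parameters
\begin{equation}\label{eq:par}
q=\frac{201}{200},\qquad \sigma_k=\frac{3000\mu}{\be}\,q^k,\qquad \nu_k=\frac{10^6nm\sigma_0^2}{\lambda}\,q^{5k}.
\end{equation}
Let $K$ be the least integer $k\ge0$ with $\nu_k\ge5m\Lambda$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} Differentially private wavelet-noise-based solver
\smallskip\hrule\smallskip
\begin{itemize}
\item[1.] Agent $i$ draws a standard Laplacian vector $\eta_i$ and forms $H_i=B_i+(\mu/\be)\eta_i$. A network sum gives $H=\sum_iH_i$. All agents set $c_K=-\|H\|_1\operatorname{sign}(H)/(2\nu_K)$.
\item[2.] For $k=K,K-1,\dots,0$, the agents run the following stage. They set $r=2\|c_k\|_\infty$, $x(0)=c_k$, and $z(t)=c_k$ for all $t\le0$. Agent $i$ draws a fresh wavelet noise $\xi_i$. For $t=1,\dots,T$, using one network sum, they compute
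\begin{align}
y(t)&=\frac{(T+t-1)x(t-1)+z(t-1)}{T+t},\nonumber\\
s_i(t)&=A_iy(t)/r+\sigma_k\xi_i(t),\qquad g(t)=H+r\sum_{i=1}^ns_i(t),\nonumber\\
z(t)&=\operatorname*{arg\,min}_{\|z\|_\infty\le r}\Big\{g(t)^\top z+\nu_k\|z\|_\infty^2+\frac{\Lambda}{2T}\|z-z(t-1)\|^2+\sum_{j=0}^J\frac{w_j}2\|z-z(t-\ell_j)\|^2\Big\},\label{eq:prox}\\
x(t)&=\frac{(T+t-1)x(t-1)+z(t)}{T+t},\nonumber
\end{align}
with $y(t)/r:=0$ if $r=0$. The stage ends with $c_{k-1}=x(T)$.
\item[3.] Every agent outputs $\hat x=c_{-1}$.
\end{itemize}
\hrule\medskip

Step \eqref{eq:prox} is inexpensive. After completing the square, it amounts to clipping the entries of a vector at a common threshold, which can be found by sorting.

\begin{theorem}\label{th:main}
Let $\mu>0$, $\epsilon\ge0$ and $\delta\in[0,1)$ with $\epsilon+\delta>0$. Algorithm 1 has the following properties.
\begin{itemize}
\item[i).] {\bf (Privacy)} It is $(\epsilon,\delta)$-differentially private under $\mu$-adjacency.
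\item[ii).] {\bf (Convergence)} All agents hold the same output $\hat x$ after
\[
\mathcal O\Big(D\sqrt{\Lambda/\lambda}\,\log\Big(2+\frac{\lambda\Lambda\be^2}{n\mu^2}\Big)\Big)
\]
rounds, in which every message is an $m$-vector.
\item[iii).] {\bf (Accuracy)} There is an absolute constant $C$ such that, for all data satisfying Assumption \ref{ass},
\begin{equation}\label{eq:main}
\E\|\hat x-x^\ast\|^2\le\frac2\lambda\,\E\big[f(\hat x)-f(x^\ast)\big]\le\frac{nm\mu^2\,(12+C\|x^\ast\|_\infty^2)}{(\epsilon+\delta)^2\lambda^2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The condition $\mu<\bar\gamma$ of \cite{Liu} confines $\mu$ to order $1/m$ when the other parameters are fixed. In \eqref{eq:main}, the error per coordinate depends on $m$ only through $\|x^\ast\|_\infty$. The theorem therefore stays informative for fixed $\mu$ and arbitrarily large $m$, where the noise in an entrywise perturbed Hessian would have spectral norm far above $\lambda$.
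\end{remark}

\begin{remark}
The numerical parameters are chosen to make the proof easy to check, and they give $C=7.2\times10^{13}$. The improvement over \eqref{eq:old} is thus in the order of the error and in the admissible budgets. Section \ref{sec:case} gives an alternative with small constants for low dimension.
\end{remark}

\section{Shared-Randomness-Based Solver with Differential Privacy}\label{sec:key}
Secrets hidden from the eavesdropper allow noises to cancel inside the network. This principle underlies the shuffling step of \cite{Liu} and the correlated-noise schemes of \cite{Allouah,Path}. Here we assume that each non-root agent shares its random seed with its parent in the spanning tree.

In each network sum of Algorithm 1, agent $i$ contributes a clean term $d_i$, which is $B_i$ or $A_iy(t)/r$, plus a noise term $\zeta_i$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 2} Differentially private shared-randomness-based solver
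\smallskip\hrule\smallskip
\noindent Run Algorithm 1 with $n$ replaced by $4$ in \eqref{eq:par}, and carry out every network sum as follows.
\begin{itemize}
\item[1.] Agent $i$ removes the noises of its children from their messages and adds $d_i$. This gives the sum $\bar d_i$ of the clean terms in its subtree.
\item[2.] A non-root agent $i$ sends $\bar d_i+2n\zeta_i$ to its parent. The root $i$ broadcasts $\bar d_i+2\zeta_i$, which all agents use as the value of the sum.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{th:key}
All statements of Theorem \ref{th:main} hold for Algorithm 2 with $n$ replaced by $4$. In particular, its mean-square error has a bound independent of the network size.
\end{theorem}

This gives the kind of guarantee conjectured in \cite{Liu}, for a different solver. As in Definition \ref{def}, the adversary is an outside eavesdropper. A parent does learn the sums over its children's subtrees.

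\section{Optimality of the Solvers}\label{sec:lower}
Consider a general solver in which agent $i$ has a random seed $\omega_i$, drawn independently of the data. The messages form a finite or infinite sequence. Each sender is determined by the earlier messages, and each message is a measurable function of the earlier messages and the sender's data and seed. We distinguish two classes.
\begin{itemize}
\item In a \emph{keyless} solver the seeds are independent. The estimate $\hat x$ of a given agent may be any function of the transcript and of that agent's data and seed. Algorithm 1 and the DP-GT solver are keyless.
\item In a \emph{keyed} solver the seeds have an arbitrary joint law, and $\hat x$ is a function of the transcript. Algorithm 2 is keyed.
\end{itemize}
For $0<R_\infty\le R_2\le\sqrt m\,R_\infty$, let $\Theta$ be the set of data that satisfy Assumption \ref{ass}, $\|x^\ast\|_\infty\le R_\infty$ and $\|x^\ast\|\le R_2$.

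\begin{theorem}\label{th:low}
Let $\epsilon\le1$, $\delta\le1/2$ and $\Lambda\ge3\lambda$. Put $N=n$ for keyless solvers and $N=1$ for keyed solvers. On every connected graph,
\[
\inf\ \sup_{\theta\in\Theta}\ \E\|\hat x-x^\ast\|^2\asymp\min\Big\{R_2^2,\ \frac{Nm\mu^2(1+R_\infty^2)}{(\epsilon+\delta)^2\lambda^2}\Big\},
\]
where the infimum is over all solvers of the class that are $(\epsilon,\delta)$-differentially private under $\mu$-adjacency.
\end{theorem}

The linear growth in $n$ noted in \cite[Remark 1]{Liu} is therefore unavoidable for keyless solvers, however long they run. The Euclidean norm of the solution matters only through the error of the trivial estimate $\hat x=0$.

\section{Case Studies}\label{sec:case}
The following comparisons are analytical. Let $\Omega_A$ and $\Omega_B$ be the total noises added to $A$ and $B$ by the DP-GT solver. Its limit $x(\infty)$ satisfies
\begin{equation}\label{eq:gt}
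x(\infty)-x^\ast=-(A+\Omega_A)^{-1}(\Omega_Ax^\ast+\Omega_B).
\end{equation}

\emph{A scalar problem.} The proof of \eqref{eq:old} in \cite{Liu} bounds $\|\Omega_A\|_F$ by $\sqrt n\,m\bar\gamma$. Since each entry of $\Omega_A$ is a sum of $n$ noises, the valid deterministic bound is $nm\bar\gamma$. The difference matters. Take $m=1$, $A=\lambda$ and $d\sqrt n>1$. Then $A+\Omega_A$ has a density bounded below near zero, and $\Omega_B$ is an independent Gaussian, so \eqref{eq:gt} has infinite second moment. The bound \eqref{eq:old} holds once $\bar\gamma$ is reduced to $d\lambda/(nm)$, which further narrows the admissible budgets. The second solver of \cite{Liu} has a Gaussian denominator when $m=1$, so its mean-square error is also infinite.

\emph{A dense solution.} Use the corrected $\bar\gamma$, let $\epsilon\le1$, and take $A=\lambda\mathbf I_m$ and $x^\ast=(1,\dots,1)^\top$. Then $\|A+\Omega_A\|\le2\lambda$, and \eqref{eq:gt} gives
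\[
\E\|x(\infty)-x^\ast\|^2\ge\frac{\E\|\Omega_Ax^\ast\|^2}{4\lambda^2}=\frac{nm^2\sigma_\gamma^2}{4\lambda^2}.
\]
The argument for \eqref{eq:var} below, applied to one noisy number with $b=\mu/(8\be)$, shows that $\sigma_\gamma^2\ge\mu^2/(384\be^2)$. In units of $n\mu^2/(\be\lambda)^2$, the bound \eqref{eq:old} is therefore of order at least $m^3$, and the true DP-GT error is of order at least $m^2$. Algorithm 1 has error $\mathcal O(m)$. Hence no sharper analysis of the DP-GT solver could yield Theorem \ref{th:main}.

\emph{Low dimension.} For small $m$, one can keep the single perturbation and let $\hat A$ be the Frobenius projection of $A+\Omega_A$ onto $\{X:X\succeq\lambda\mathbf I_m\}$. Then $\|\hat A-A\|_F\le\|\Omega_A\|_F$. The estimate $-\hat A^{-1}(B+\Omega_B)$ has error $-\hat A^{-1}((\hat A-A)x^\ast+\Omega_B)$, whose second moment is at most
\[
(nm^2\sigma_\gamma^2\|x^\ast\|^2+nm\sigma_\eta^2)/\lambda^2.
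\]
This is less than half of \eqref{eq:old}. It needs no truncation and so is available for all budgets.

\section{Conclusion}\label{sec:con}
We have given distributed least-squares solvers for all privacy budgets. Their mean-square error is linear in the dimension, depends on the solution only through its $\infty$-norm, and does not depend on the condition number. For $\epsilon\le1$ and $\delta\le1/2$ they attain the minimax rates, whose noise terms differ by a factor $n$ according to whether secret randomness is shared. Practical constants and the optimal dependence on large $\epsilon$ are not settled here.

\appendix

\subsection{Proof of Theorem \ref{th:main}}
We repeatedly use $\sum_{j\ge1}2^{-j/4}<5.3$ and $\sum_{k\ge0}q^{-k}=201$.

\emph{i).} For $v\in\R^T$, write $v=\sum_h\hat v_hh$ and define the norm $\|v\|_{\mathcal H}=\sum_h2^{-j(h)/4}|\hat v_h|$. By \eqref{eq:noise}, the $m$ coordinate sequences of $\sigma_k\xi_i$ are independent, and each has density proportional to $\exp(-\|v\|_{\mathcal H}/\sigma_k)$.

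Fix a stage. Whatever the values of the $s_i(t)$, the points $x(t),y(t),z(t)$ lie in $[-r,r]^m$. Hence
\[
\|y(t+1)-y(t)\|_\infty=\Big\|\frac{z(t)-x(t)}{T+t+1}+\frac{z(t)-z(t-1)}{T+t}\Big\|_\infty\le\frac{4r}T.
\]
Let $v$ be a coordinate sequence of $y(\cdot)/r$. Its level-$0$ coefficient has modulus at most $1$. For each of the $2^{j-1}$ functions $h$ of level $j\ge1$,
\[
|\hat v_h|=\frac1{2\ell_j}\Big|\sum_{t:\,h(t)=1}\big(v(t)-v(t-\ell_j)\big)\Big|\le\frac{2\ell_j}T=2^{1-j}.
\]
It follows that
\begin{equation}\label{eq:sens}
\|v\|_{\mathcal H}\le1+\sum_{j\ge1}2^{-j/4}<7.
\end{equation}

List all $H_i$ and all $s_i(t)$ from all stages in chronological order as $O=(O_1,O_2,\dots)$. The transcript is a function of this finite list. Each item has the form $O_\tau=\chi_\tau(\theta,O_{<\tau})+\zeta_\tau$, where the noise vector $\zeta$ has a joint density $p_\zeta$ that does not depend on $\theta$. The map
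\[
o\mapsto\big(o_\tau-\chi_\tau(\theta,o_{<\tau})\big)_\tau
\]
is a triangular bijection, and it preserves Lebesgue measure by Fubini's theorem. So $O$ has density $p_\zeta(o-\chi(\theta,o))$.

Fix $o$ and adjacent data $\theta,\theta'$. All radii $r$ and query points $y(t)$ are determined by $o$, so they are the same for both data sets. If the changed entry belongs to $B_i$, only one entry of the clean part of $H_i$ is shifted, and the log-ratio of the densities is at most $\be$. If it belongs to $A_i$, then in each stage at most two coordinate sequences of $A_iy(\cdot)/r$ are shifted. Each shift is a coordinate sequence of $y(\cdot)/r$ times a number of modulus at most $\mu$. By \eqref{eq:sens}, the log-ratio is at most
\[
\sum_{k=0}^K\frac{14\mu}{\sigma_k}\le\frac{14\cdot201}{3000}\,\be<\be.
\]
Thus the probabilities $P,P'$ of any event under $\theta,\theta'$ satisfy $P\le e^{\epsilon+\delta}P'$. Consequently $P-e^\epsilon P'\le(1-e^{-\delta})P\le\delta$.

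\emph{ii).} All agents receive the same sums, so they compute the same iterates. There are $1+(K+1)T$ network sums. We have $T\le10\sqrt{\Lambda/\lambda}$, and \eqref{eq:par} gives $K+1=\mathcal O(\log(2+\lambda\Lambda\be^2/(n\mu^2)))$.

\emph{iii).} Put $\tilde x=-A^{-1}H$ and define
\[
\phi(x)=\tfrac12\|x-\tilde x\|_A^2,\qquad F_k(x)=\phi(x)+\nu_k\|x\|_\infty^2.
\]
Let $\Gamma_{k,h}$ be the sum over the agents of the vectors $\gamma_h$ drawn in stage $k$, and let
\[
Z_k=\frac{32\sigma_k^2}{\lambda\nu_k}\sum_{h\in\mathcal H}2^{-5j(h)/4}\|\Gamma_{k,h}\|^2.
\]
The variables $H,Z_0,\dots,Z_K$ are independent. We first bound the progress of one stage for every realization of the noise.

\begin{lemma}\label{lem:stage}
Let $u$ minimize $F_k$ over $\{x:\|x\|_\infty\le2\|c_k\|_\infty\}$. Then
\begin{equation}\label{eq:stage}
F_k(c_{k-1})-F_k(u)\le\tfrac34\big(F_k(c_k)-F_k(u)\big)+Z_k\nu_k\|c_k\|_\infty^2.
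\end{equation}
In particular,
\begin{equation}\label{eq:crude}
F_k(c_{k-1})\le(1+Z_k)F_k(c_k).
\end{equation}
\end{lemma}

\begin{proof}
Write $c=c_k$, $F=F_k$ and $\psi=\nu_k\|\cdot\|_\infty^2$. If $c=0$, all iterates vanish and the claim is trivial. Otherwise $g(t)=\nabla\phi(y(t))+e(t)$, where
\[
e(t)=\sum_hh(t)e_h,\qquad e_h=r\sigma_k2^{j(h)/4}\Gamma_{k,h}.
\]

Let $L_t$ be the linearization of $\phi$ at $y(t)$, so that $L_t\le\phi$. Since $x(t)-y(t)=(z(t)-z(t-1))/(T+t)$ and $A\preceq\Lambda\mathbf I_m$,
\[
(T+t)\phi(x(t))\le(T+t-1)L_t(x(t-1))+L_t(z(t))+\frac{\Lambda}{2T}\|z(t)-z(t-1)\|^2.
\]
Set $P_t=(T+t)(F(x(t))-F(u))$. Using $L_t\le\phi$ at $x(t-1)$ and at $u$, together with the convexity of $\psi$, we obtain
\begin{equation}\label{eq:pot}
P_t-P_{t-1}\le\nabla\phi(y(t))^\top(z(t)-u)+\psi(z(t))-\psi(u)+\frac{\Lambda}{2T}\|z(t)-z(t-1)\|^2.
\end{equation}
The optimality condition for \eqref{eq:prox} gives
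\begin{multline}\label{eq:three}
g(t)^\top(z(t)-u)+\psi(z(t))-\psi(u)\\
\le\sum_{(w,\ell)}\frac w2\Big(\|u-z(t-\ell)\|^2-\|u-z(t)\|^2-\|z(t)-z(t-\ell)\|^2\Big),
\end{multline}
where $(w,\ell)$ runs over $(\Lambda/T,1),(w_0,\ell_0),\dots,(w_J,\ell_J)$. Because $z(t)=c$ for $t\le0$,
\[
\sum_{t=1}^T\big(\|u-z(t-\ell)\|^2-\|u-z(t)\|^2\big)\le\ell\|u-c\|^2.
\]
Insert \eqref{eq:three} into \eqref{eq:pot} and sum over $t$. The pair $(\Lambda/T,1)$ cancels the last term of \eqref{eq:pot}. With $\Delta_j(t)=z(t)-z(t-\ell_j)$, this leaves
\begin{equation}\label{eq:sum}
P_T-P_0\le\frac12\Big(\frac\Lambda T+\sum_{j=0}^Jw_j\ell_j\Big)\|u-c\|^2-\sum_{j=0}^J\frac{w_j}2\sum_{t=1}^T\|\Delta_j(t)\|^2-\sum_he_h^\top\sum_{t=1}^Th(t)(z(t)-u).
\end{equation}

Each level of the noise is now absorbed by the proximal term with the same delay. If $h$ has level $j\ge1$, then
\[
\sum_th(t)(z(t)-u)=\sum_{t:\,h(t)=1}\Delta_j(t).
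\]
By Young's inequality, its contribution to the last term of \eqref{eq:sum} is at most
\[
\frac{w_j}2\sum_{t:\,h(t)=1}\|\Delta_j(t)\|^2+\frac{\ell_j\|e_h\|^2}{2w_j}.
\]
For the function of level $0$, we use $z(t)-u=\Delta_0(t)+(c-u)$. Its contribution is at most
\[
\frac{w_0}2\sum_t\|\Delta_0(t)\|^2+\frac{Tw_0}2\|u-c\|^2+\frac{\ell_0\|e_h\|^2}{w_0}.
\]
Functions of the same level have disjoint supports, so the negative term of \eqref{eq:sum} absorbs all the $\Delta_j$ terms. Therefore
\[
P_T-P_0\le\frac T2\Big(\frac{\Lambda}{T^2}+w_0+\sum_{j=0}^J2^{-j}w_j\Big)\|u-c\|^2+\sum_h\frac{\ell_{j(h)}\|e_h\|^2}{w_{j(h)}}.
\]
The bracket is at most $\lambda/25+7.3\lambda/16<\lambda/2$. Strong convexity and the optimality of $u$ give $\frac\lambda2\|u-c\|^2\le F(c)-F(u)$. The last sum equals
\[
\frac{16Tr^2\sigma_k^2}{\lambda}\sum_h2^{-5j(h)/4}\|\Gamma_{k,h}\|^2=2TZ_k\nu_k\|c\|_\infty^2.
\]
Since $P_T=2T(F(c_{k-1})-F(u))$ and $P_0=T(F(c)-F(u))$, dividing by $2T$ gives \eqref{eq:stage}. Finally, \eqref{eq:crude} follows from $F(u)\le F(c)$ and $\nu_k\|c\|_\infty^2\le F(c)$.
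\end{proof}

\emph{The regularization path.} Let $u_k$ minimize $F_k$ over $\R^m$, and put $\rho_k=\|u_k\|_\infty$ and $G_k=F_k-F_k(u_k)$. For $\tau\in(0,1)$, the convexity of $\phi$ and the triangle inequality give
\[
F_k(u_k)\le F_k((1-\tau)u_k+\tau x)\le(1-\tau)F_k(u_k)+\tau F_k(x)-\nu_k\tau(1-\tau)(\|x\|_\infty-\rho_k)^2.
\]
Rearranging, dividing by $\tau$ and letting $\tau\to0$, we find
\begin{equation}\label{eq:growth}
G_k(x)\ge\nu_k(\|x\|_\infty-\rho_k)^2.
\end{equation}
Let $k\ge1$. Adding $F_k(u_k)\le F_k(u_{k-1})$ and $F_{k-1}(u_{k-1})\le F_{k-1}(u_k)$ shows that $\rho_k\le\rho_{k-1}$. Moreover, $F_{k-1}\le F_k$ and $F_{k-1}(u_{k-1})\ge F_k(u_k)-(\nu_k-\nu_{k-1})\rho_{k-1}^2$. Thus
\begin{equation}\label{eq:shift}
G_{k-1}(x)\le G_k(x)+(q^5-1)\nu_{k-1}\rho_{k-1}^2.
\end{equation}

We track the condition
\begin{equation}\label{eq:inv}
G_k(c_k)\le\tfrac14\nu_k\rho_k^2.
\end{equation}
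It holds for $k=K$. Indeed, $c_K$ minimizes $H^\top x+\nu_K\|x\|_\infty^2$, and $F_K$ is the sum of this function, $\frac12x^\top Ax$ and a constant. Hence
\[
G_K(c_K)\le\tfrac12c_K^\top Ac_K\le\tfrac12m\Lambda\|c_K\|_\infty^2\le\tfrac1{10}\nu_K\|c_K\|_\infty^2.
\]
By \eqref{eq:growth}, $\rho_K\ge\frac23\|c_K\|_\infty$, and so $G_K(c_K)\le\frac9{40}\nu_K\rho_K^2$.

Call stage $k$ \emph{good} if $Z_k\le1/72$. Suppose that \eqref{eq:inv} holds at a good stage $k$. By \eqref{eq:growth}, $\rho_k/2\le\|c_k\|_\infty\le3\rho_k/2$. Hence $u=u_k$ in Lemma \ref{lem:stage}, and
\begin{equation}\label{eq:good}
G_k(c_{k-1})\le\Big(\frac3{16}+\frac1{72}\cdot\frac94\Big)\nu_k\rho_k^2=\frac7{32}\nu_k\rho_k^2.
\end{equation}
If $k\ge1$, then \eqref{eq:shift}, $\rho_k\le\rho_{k-1}$ and $q^5<40/39$ give
\[
G_{k-1}(c_{k-1})\le\Big(\frac{39}{32}q^5-1\Big)\nu_{k-1}\rho_{k-1}^2\le\frac14\nu_{k-1}\rho_{k-1}^2.
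\]
So \eqref{eq:inv} passes through every good stage.

Put $M=F_0(x^\ast)$, and note that $\nu_k\rho_k^2\le F_k(u_k)\le q^{5k}M$. If all stages are good, \eqref{eq:good} gives $F_0(\hat x)\le\frac54M$. Otherwise, let $k$ be the largest index of a stage that is not good. Then \eqref{eq:inv} holds at $k$, so $F_k(c_k)\le\frac54q^{5k}M$. For the stages $l=k,\dots,0$ we use \eqref{eq:crude}, together with $F_{l-1}\le F_l$ between stages. In both cases,
\begin{equation}\label{eq:path}
F_0(\hat x)\le\frac54M\Big[1+\sum_{k=0}^Kq^{5k}\,\mathbf 1_{\{Z_k>1/72\}}\prod_{l=0}^k(1+Z_l)\Big].
\end{equation}

\emph{Taking expectations.} Each entry of $\Gamma_{k,h}$ has fourth moment $24n+12n(n-1)\le24n^2$. Also
\[
\sum_h2^{-5j(h)/4}\le1+\tfrac12\sum_{j\ge1}2^{-j/4}<4.
\]
Minkowski's inequality therefore gives
\[
(\E Z_k^2)^{1/2}\le\frac{32\sigma_k^2}{\lambda\nu_k}\cdot4\cdot5nm=\alpha q^{-3k},\qquad\alpha:=6.4\times10^{-4}.
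\]
It follows that $\prod_l(1+\E Z_l)\le e^{201\alpha}$ and
\[
\E\big[(1+Z_k)\mathbf 1_{\{Z_k>1/72\}}\big]\le(72^2+72)\,\E Z_k^2\le5256\,\alpha^2q^{-6k}.
\]
By independence, the sum in \eqref{eq:path} has expectation at most $201\cdot5256\,\alpha^2e^{201\alpha}<1/2$. Since $M$ depends only on $H$, we conclude that $\E F_0(\hat x)\le2\,\E M$.

The vector $H-B$ has mean zero and covariance $2n(\mu/\be)^2\mathbf I_m$, so
\[
\E\phi(x^\ast)=\frac{n\mu^2}{\be^2}\operatorname{tr}(A^{-1})\le\frac{nm\mu^2}{\be^2\lambda}.
\]
Finally,
\[
\lambda\|\hat x-x^\ast\|^2\le2\big(f(\hat x)-f(x^\ast)\big)=\|\hat x-x^\ast\|_A^2\le4F_0(\hat x)+4\phi(x^\ast).
\]
The expectation of the right side is at most $12\,\E\phi(x^\ast)+8\nu_0\|x^\ast\|_\infty^2$. By \eqref{eq:par}, this proves \eqref{eq:main} with $C=8\cdot10^6\cdot3000^2$. \qed

\subsection{Proof of Theorem \ref{th:key}}
Repeat the proof of i), with $O$ the list of all upward messages and root broadcasts. For fixed $o$, changing the data of one agent shifts the clean parts $\bar d_i$ only for that agent and its ancestors. Each of them is shifted exactly as the agent's clean term was in Algorithm 1. The noise is multiplied by $2n$ at a non-root agent and by $2$ at the root. Hence the log-ratio of the densities is at most
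\[
\be\Big(\frac{n-1}{2n}+\frac12\Big)\le\be,
\]
and privacy follows as before.

The iterates involve only the root's noise, multiplied by $2$. Apart from \eqref{eq:par}, the proof of iii) used $n$ only through the variance $2n$ and the fourth-moment bound $24n^2$ for a sum of $n$ standard Laplacian variables. Twice a standard Laplacian variable has these moments with $n=4$. So ii) and iii) hold with $n$ replaced by $4$. \qed

\subsection{Proof of Theorem \ref{th:low}}
The upper bounds follow from Theorems \ref{th:main} and \ref{th:key}, or from the estimate $\hat x=0$. For the lower bounds, label the agent that forms the estimate as agent $1$. An \emph{estimator} below is any function of the information on which $\hat x$ is allowed to depend. Put $a_0=\mu\sqrt N/\be$.

\begin{lemma}\label{lem:prior}
Fix $\theta_1$, a set of $m$ positions in a local data vector, and $a\in(0,a_0]$. There is a finitely supported law of $(\theta_2,\dots,\theta_n)$ with the following properties. These vectors vanish outside the chosen positions, and their sum $v\in\R^m$ on those positions satisfies $\|v\|_\infty\le a$. For every private solver of the class and every estimator $\hat v$,
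\[
\E\|\hat v-v\|^2\ge ma^2/1728.
\]
\end{lemma}

\begin{proof}
Let $n'=n-1$ in the keyless case and $n'=1$ in the keyed case. Put $b=a/(12\sqrt{n'})$. Since $N\le2n'$, we have $b\le\mu/(8\be)$.

First consider one position, with all other entries fixed arbitrarily. Let agents $i=2,\dots,n'+1$ hold $b\varsigma_i$ in that position, where the $\varsigma_i$ are independent uniform signs, and let any further agents hold zero there. Put $S=\sum_i\varsigma_i$.

By Definition \ref{def}, transcripts of adjacent data have total variation distance at most
\[
1-(1-\delta)e^{-\epsilon}\le\min\{\be,5/6\}.
\]
Flipping one sign takes $l=\lceil2b/\mu\rceil$ adjacent steps, and either $l=1$ or $l\le4b/\mu\le1/(2\be)$. So the laws of $\mathcal M$ given $\varsigma_i=1$ and given $\varsigma_i=-1$ are at distance at most $5/6$. This distance equals $\E|\E[\varsigma_i\mid\mathcal M]|$. Therefore
\begin{equation}\label{eq:var}
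\E\operatorname{Var}(\varsigma_i\mid\mathcal M)\ge1-\E\big|\E[\varsigma_i\mid\mathcal M]\big|\ge1/6.
\end{equation}

In the keyless case, the pairs $(\theta_i,\omega_i)$ are independent, and they remain independent given $\mathcal M$. Indeed, given the earlier messages, a new message is a function of a single pair, so conditioning on it preserves the product form. Induction covers finite transcripts, and martingale convergence covers infinite ones. Hence
\[
\operatorname{Var}(S\mid\mathcal M,\omega_1)=\sum_i\operatorname{Var}(\varsigma_i\mid\mathcal M),
\]
and every estimator satisfies $\E(\hat S-S)^2\ge n'/6$. In the keyed case the same inequality follows directly from \eqref{eq:var}.

Let $\mathcal E=\{|S|\le12\sqrt{n'}\}$. Clipping $\hat S$ to $[-12\sqrt{n'},12\sqrt{n'}]$ does not increase its error on $\mathcal E$. Outside $\mathcal E$, the clipped estimator has squared error at most $4S^2\le S^4/(36n')$. Since $\E S^4\le3n'^2$, every estimator satisfies
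\begin{equation}\label{eq:cond}
\E\big[(\hat S-S)^2\mid\mathcal E\big]\ge n'/6-n'/12=n'/12.
\end{equation}

Now give each of the $m$ positions an independent sign vector conditioned on $\mathcal E$. Then $\|v\|_\infty\le a$. For each position, condition on the data in the other positions and apply \eqref{eq:cond}. Each coordinate of $\hat v$ has mean-square error at least $b^2n'/12=a^2/1728$.
\end{proof}

\emph{Unknown linear term.} Let $A_1=\lambda\mathbf I_m$ and $B_1=0$. Apply Lemma \ref{lem:prior} to the $m$ entries of the linear term, with $a=\min\{a_0,\lambda R_2/\sqrt m\}$. Then $x^\ast=-v/\lambda$, and the data lie in $\Theta$. The worst-case error is therefore at least
\begin{equation}\label{eq:low1}
\frac1{1728}\min\Big\{R_2^2,\ \frac{ma_0^2}{\lambda^2}\Big\}.
\end{equation}

\emph{Unknown Hessian.} Write $R=R_\infty$ and $\kappa=\lfloor R_2^2/R^2\rfloor\in[1,m]$. Split $\{1,\dots,m\}$ into $\kappa$ nonempty blocks of size at most $2m/\kappa$, and let $\pi(p)$ be the first index of the block containing $p$. Let $U(v)$ be the symmetric block-diagonal matrix with $v_p$ in positions $(\pi(p),p)$ and $(p,\pi(p))$, and zeros elsewhere. Let $\bar x$ equal $R/2$ at the first index of each block and zero elsewhere. Then $U(v)\bar x=Rv/2$.

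Take $A_1=2\lambda\mathbf I_m$ and $B_1=-2\lambda\bar x$. Apply Lemma \ref{lem:prior} to the $m$ positions $(\pi(p),p)$, with $a=\min\{a_0,\frac\lambda8\sqrt{\kappa/m}\}$. The global Hessian and the solution are
\[
A(v)=2\lambda\mathbf I_m+U(v),\qquad x^\ast(v)=\bar x-A(v)^{-1}U(v)\bar x.
\]
Restricted to any one block,
\[
\|U(v)\|\le\sqrt2\|v\|\le\lambda/4,\qquad\|x^\ast(v)-\bar x\|\le R/8,\qquad\|x^\ast(v)\|\le R.
\]
Since $\kappa R^2\le R_2^2$, the data lie in $\Theta$.

For two vectors $v,v'$ in the support, $A(v')(x^\ast(v)-x^\ast(v'))=U(v'-v)x^\ast(v)$. On each block, and hence on the whole space,
\[
3\lambda\|x^\ast(v)-x^\ast(v')\|\ge\Big(\frac R2-\frac{\sqrt2R}8\Big)\|v-v'\|\ge\frac R4\|v-v'\|.
\]
Given $\hat x$, choose $\hat v$ in the finite support so that $x^\ast(\hat v)$ is nearest to $\hat x$. Then $\|\hat v-v\|\le(24\lambda/R)\|\hat x-x^\ast(v)\|$. By Lemma \ref{lem:prior} and $\kappa R^2\ge R_2^2/2$, the worst-case error is at least
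\begin{equation}\label{eq:low2}
\frac1{24^2\cdot1728}\min\Big\{\frac{R_2^2}{128},\ \frac{ma_0^2R_\infty^2}{\lambda^2}\Big\}.
\end{equation}
The larger of \eqref{eq:low1} and \eqref{eq:low2} is at least an absolute constant times $\min\{R_2^2,\ ma_0^2(1+R_\infty^2)/\lambda^2\}$, which is the claimed bound. \qed

\end{document}
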